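# Rewiring Expanders of Large Degree into Maximally Robust Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a $k$-regular network can combine large algebraic connectivity with the largest possible $r$-robustness, which is $r=\lfloor k/2\rfloor+1$. The answer is positive for every sufficiently large degree $k$, provided that the number of nodes is large enough in terms of $k$. Let $\varphi\ge k^{-1/4}\ln k$ be smaller than an absolute constant. Every such graph whose nontrivial adjacency eigenvalues have modulus at most $\varphi^2k$ can be made maximally robust by replacing a fraction $O(\varphi)$ of its edges. All degrees are preserved, and the resulting algebraic connectivity is at least $(1-O(\sqrt\varphi))k$. Applied to random regular graphs, this gives maximally robust networks with algebraic connectivity $k-O(k^{7/8}\sqrt{\ln k})$, which is optimal up to a factor that tends to one as $k$ grows. The rewiring is centralized, and its constants are very large.

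## 1. Introduction

A multi-agent network under attack must spread information quickly, and it must prevent groups of agents from being held in disagreement. The first requirement is usually measured by the algebraic connectivity $\lambda_2$. The second is measured by $r$-robustness, which underlies the guarantees of resilient consensus algorithms [1]. When each agent can maintain only $k$ links, it is natural to ask whether one topology can be optimal in both respects.

Random regular graphs meet the first requirement. Their algebraic connectivity is $k-2\sqrt{k-1}-o(1)$ with high probability [2], and no large $k$-regular graph does asymptotically better [3]. Distributed protocols that form them were developed in [4, 5] and by Zhao, Deplano, Li, Giua and Franceschelli [6], who name the formation of $r$-robust graphs as their next goal. The usual link between the two measures is that every graph is $\lceil\lambda_2/2\rceil$-robust [7]. For large $k$-regular graphs this certificate stops near $k/2-\sqrt{k-1}$, whereas a theorem of Stiebitz [8] leaves room for $r=\lfloor k/2\rfloor+1$.

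A $k$-regular graph attains this last value exactly when it has no *internal partition*, that is, no division into two nonempty parts in which every node has at least half of its neighbors in its own part. The usual expanders do have such partitions. This holds for almost all regular graphs of fixed even degree [9], and for regular graphs of degree at least three without $4$-cycles [10]. DeVos [11] and Ban and Linial [12] proposed that, for each $k$, all but finitely many $k$-regular graphs have one. This is known for $k=3,4,6$ (see [12]) and for $k=5,8$ [13]. Finite exceptions with more than $2k$ nodes are constructed in [14]. These results suggest that maximal robustness is incompatible with large size and strong expansion.

**The main contribution of this paper** is to show that, for large degrees, *every* sufficiently good and sufficiently large regular expander is close to a maximally robust expander (Theorem 1). In particular, for large fixed $k$ and $n\to\infty$, the random regular graphs targeted in [6] can, with high probability, be made maximally robust by replacing a fraction $O(k^{-1/4}\ln k)$ of their edges. Their algebraic connectivity remains $(1-o_k(1))k$. Thus the two design goals do not conflict to first order in $k$. It also follows that the conjecture of [11, 12] fails for every large $k$, even among graphs whose nontrivial eigenvalues are an arbitrarily small fraction of the degree.

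**Structure of the paper.** Section 2 collects definitions and a rounding lemma. Section 3 presents the rewiring procedure and proves the main theorem. Section 4 derives its consequences for random regular networks and for resilience. Section 5 concludes.

## 2. Preliminaries on graphs and robustness

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, with $n=|\mathcal V|$, and $\mathcal N_v$ is the set of neighbors of $v$. If $\mathcal G$ is $k$-regular with adjacency eigenvalues $\mu_1\le\dots\le\mu_n=k$, write
$$\mu(\mathcal G)=\max\{|\mu_1|,|\mu_{n-1}|\}.$$
Then $\lambda_2(\mathcal G)\ge k-\mu(\mathcal G)$. The symbol $\|\cdot\|$ denotes the spectral norm.

**Definition 1** ([1]). A graph is *$r$-robust* if, for any two disjoint nonempty sets of nodes, one of them contains a node with at least $r$ neighbors outside that set.

**Definition 2.** A *state* of a $k$-regular graph is a map $\sigma:\mathcal V\to\{-1,1\}$. The *field* at $v$ is $F(v)=\frac1k\sum_{w\in\mathcal N_v}\sigma_w$. The state is *stable* if $\sigma_vF(v)\ge0$ for all $v$.

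**Proposition 1.** *No $k$-regular graph with $k\ge2$ is $(\lfloor k/2\rfloor+2)$-robust. Such a graph is $(\lfloor k/2\rfloor+1)$-robust if and only if all its stable states are constant.*

*Proof.* By [8], a graph of minimum degree at least $a+b+1$ can be partitioned into two nonempty sets that induce minimum degrees at least $a$ and $b$. Taking $a=b=\lceil k/2\rceil-1$ proves the first claim.

The graph fails to be $(\lfloor k/2\rfloor+1)$-robust exactly when two disjoint nonempty sets $S_1,S_2$ both induce minimum degree at least $k/2$. A nonconstant stable state provides such sets. Conversely, among the states equal to $1$ on $S_1$ and to $-1$ on $S_2$, one with the fewest disagreeing edges is stable. ∎

Accordingly, a $k$-regular graph is called *maximally robust* if it is $(\lfloor k/2\rfloor+1)$-robust.

The construction first designs a weighted graph and then rounds it. The rounding uses the following theorem of Kyng, Luh and Song.

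**Proposition 2** ([15]). *Let $\xi_e$ be independent real random variables with finite support, and let $a_e$ be vectors. There are values $\hat\xi_e$ in the supports of the $\xi_e$ such that*
$$\Big\|\sum_e(\hat\xi_e-\mathbb E\xi_e)\,a_ea_e^\top\Big\|\le4\,\Big\|\sum_e\operatorname{Var}(\xi_e)\,(a_ea_e^\top)^2\Big\|^{1/2}.$$

**Lemma 1** (Rounding). *Let $W$ be a symmetric matrix on at least $50k$ nodes, with entries in $[0,1]$ and zero diagonal. Let $d_v\in[k/2,k]$ be integers with even sum. Suppose that $|\sum_wW_{vw}-d_v|\le\Delta$ for all $v$, where $16\sqrt k\le\Delta\le k/10$. Then there is a graph with degrees $d_v$ and adjacency matrix $W+R+R'$, with $R,R'$ symmetric, such that:*

*(i) $\|R\|\le32\sqrt k$, and $R$ vanishes wherever $W$ does;*

*(ii) the absolute row sums of $R'$ are at most $15\Delta$;*

*(iii) at each node, the number of edges on pairs of weight at most $1/2$ exceeds the total weight of those pairs by at most $9\Delta$.*

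*Proof.* Put $W'=(1-6\Delta/k)W$. Its row sums lie in $[d_v-7\Delta,d_v-2\Delta]$. Apply Proposition 2 to Bernoulli variables with means $W'_{vw}$ and to the vectors $e_v-e_w$. Do this once for the pairs with $W_{vw}\le1/2$ and once for the other pairs.

In each application, the variance matrix is at most twice the Laplacian of $W'$, so its norm is at most $4k$. Each Laplacian error therefore has norm at most $8\sqrt k$, and so does its diagonal. We obtain a graph with adjacency matrix $W'+R$, where $R$ satisfies (i). Every node lacks between $\Delta$ and $8\Delta$ edges.

Add a largest set $M$ of new edges that keeps each degree at most $d_v$. Suppose that some nodes remain deficient. They are pairwise adjacent, so there are at most $k$ of them, and hence $|M|\ge49k\Delta/2$. The total deficit is even, so we can choose deficient nodes $v,w$, with $v=w$ only if this node lacks at least two edges.

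The closed neighborhoods of $v,w$ contain at most $2k$ nodes and meet at most $16k\Delta$ edges of $M$. Choose $xy\in M$ that avoids them, and replace it by $vx$ and $wy$. This enlarges $M$, a contradiction. Thus all degrees equal $d_v$. Let $R'$ be $W'-W$ plus the adjacency matrix of $M$. Claims (ii) and (iii) follow, since $M$ has maximum degree at most $8\Delta$. ∎

Applying Lemma 1 to constant weights, with $D$ in place of $k$ and $\Delta=16\sqrt D$, gives the following fact. For every large even $D$ and every $p\ge50D$, there is a $D$-regular graph $\mathcal X$ on $p$ nodes with
$$\mu(\mathcal X)\le300\sqrt D.\tag{1}$$

## 3. Proposed rewiring procedure

**Theorem 1.** *There are absolute constants $\varphi_0,C>0$ and a function $n_0(k)$ with the following property. Let $k\ge2$ and*
$$k^{-1/4}\ln k\le\varphi\le\varphi_0.$$
*Let $\mathcal G_0$ be a $k$-regular graph with $n\ge n_0(k)$ nodes and $\mu(\mathcal G_0)\le\varphi^2k$. Then there is a $k$-regular graph $\mathcal G$ on the same nodes such that:*

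*(i) at most a fraction $C\varphi$ of the edges of $\mathcal G$ are not edges of $\mathcal G_0$;*

*(ii) $\mu(\mathcal G)\le C\sqrt\varphi\,k$, and hence $\lambda_2(\mathcal G)\ge(1-C\sqrt\varphi)k$;*

*(iii) $\mathcal G$ is maximally robust.*

Throughout this section, $O(\cdot)$ hides absolute constants. The notation $o(\cdot)$ refers to $\varphi\to0$, uniformly in $k$, in $n\ge n_0(k)$ and in the state. Note that $\varphi\to0$ forces $k\to\infty$.

### 3.1 Construction of the network

The network consists of levels $U_1,\dots,U_J$, whose sizes grow by factors of order $1/\varphi$. The last level contains almost all nodes and inherits most edges of $\mathcal G_0$. A small clique forces near agreement in $U_1$, and this agreement has to propagate to the larger levels.

The difficulty is that a node of $U_j$ has only a fraction of order $\varphi$ of its neighbors in $U_{j-1}$. A slight opposite bias in $U_{j+1}$ could cancel their influence. Two devices exclude such a bias:

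- *Pendant sets* keep the mean state of a level near a lattice $\delta\mathbb Z$, as long as the field acting on that level is weak.
- A *detector* reads the mean state of a level and feeds it back. Its output can lie slightly above an integer only if that mean is positive.

**Step 1 (Parameters).** Let $\varepsilon=10^{-5}$, and fix an even constant $D$ with
$$2400^2/(\varepsilon^2D)\le\varepsilon/10.$$
Choose an integer $L$ such that $\delta=1/(2^L-1)$ lies in $[100\varphi,300\varphi]$. Set $w_i=2^{i-1}\delta$ for $i=1,\dots,L$. Then $\sum_iw_i=1$ and $L=O(\ln k)$.

Choose an integer $m\in[20\delta k,\,20\delta k+D+1]$ such that $s=(k-m+1)/(D+1)$ is an integer, and put $\theta=m/k$. For small $\varphi$, we have $m\le s$ and $10\delta\le\theta/2\le11\delta$.

For $n\ge n_0(k)$, there are an integer $J\ge3$ and a real $\rho\in[2/\varphi,3/\varphi]$ with $k\rho^{J-2}=100\delta n$. Put $n_1=k$ and $n_J=n$. For $1<j<J$, put
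$$p_j=\lceil\delta k\rho^{j-1}/(2s)\rceil\ge100D,\qquad n_j=2sp_j/\delta.$$
The ratios $\varphi_j=n_{j-1}/n_j$ satisfy
$$\varphi/4\le\varphi_j\le\varphi\quad(1<j<J),\qquad100\delta\le\varphi_J\le101\delta.$$
Finally, define
$$h_{j,i}=\varphi_j\Big(\frac14+\frac{i}{100L}\Big),\qquad\bar h=\sum_iw_ih_{J,i},\qquad\alpha_i=h_{J,i}-\bar h.$$
Thus $|\alpha_i|\le\varphi_J/100$ and $\sum_iw_i\alpha_i=0$.

**Step 2 (Node sets).** The following disjoint sets are required:

- a level $U_1$ of $k$ nodes and a set $K_0$ of $\lceil3\delta k/2\rceil$ nodes;
- for $1<j<J$, a level $U_j$ of $n_j$ nodes, split into classes $C_{j,i}$ of $w_in_j$ nodes;
- for $1<j\le J$ and $1\le i\le L$, a pendant set $B_{j,i}$ of $\lceil h_{j,i}w_in_j\rceil$ nodes;
- for $1<j<J$, a detector, consisting of sets $K_{j,\beta}$ of $m$ nodes and sets $Y_{j,\beta},Z_{j,\beta}$ of $s$ nodes, for $\beta=1,\dots,p_j$.

Write $Y_j=\bigcup_\beta Y_{j,\beta}$ and $Z_j=\bigcup_\beta Z_{j,\beta}$. Each of them has $\delta n_j/2$ nodes. In total, the listed sets have $\pi n$ nodes, where $\pi=\varphi_J+\bar h+O(\varphi^2)$.

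Choose $\mathcal S\subset\mathcal V$ such that every node has $\pi k\pm3\sqrt{k\ln k}$ of its $\mathcal G_0$-neighbors in $\mathcal S$. Such a set exists by the Lovász local lemma [16]. Indeed, if nodes are selected independently with probability $\pi$, each condition fails with probability at most $2k^{-18}$ and depends on at most $k^2$ others. Double counting gives $|\mathcal S|=\pi n+O(\varphi^2n)$.

Partition $\mathcal S$ into the listed sets, letting $B_{J,L}$ absorb the discrepancy. This changes its size by a factor $1+O(\varphi)$. Put $U_J=\mathcal V\setminus\mathcal S$, and split it into classes $C_{J,i}$ of sizes $w_i|U_J|\pm1$.

**Step 3 (Cliques).** Make $K_0$ and every $K_{j,\beta}$ a clique. Join all nodes of $K_0$ to the same $k-|K_0|+1$ nodes of $U_1$.

For each detector, take a $D$-regular graph $\mathcal X_j$ on $\{1,\dots,p_j\}$ that satisfies (1), and denote its adjacency relation by $\sim$. Join $K_{j,\beta}$ completely to $Z_{j,\beta}$ and to every $Y_{j,\gamma}$ with $\gamma\sim\beta$.

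All clique nodes now have degree exactly $k$. The remaining nodes are called *ordinary*.

**Step 4 (Weights).** Define a symmetric matrix $W$ on the ordinary nodes. We say that $v$ *spreads* $\omega$ over a set $T$ if $W_{vw}=W_{wv}=\omega/|T|$ for every $w\in T$.

- A node of $U_1$ spreads over $U_2$ the weight $k$ minus its number of neighbors in $K_0$.
- For $1<j<J$, a node of $C_{j,i}$ spreads $k(1-\varphi_j-\delta-h_{j,i})$ over $U_{j+1}$.
- A node of $B_{j,i}$ spreads $k$ over $C_{j,i}$.
- A node of $Y_j$ spreads $k-Dm$ over $U_j$, and a node of $Z_j$ spreads $k-4m$ over $U_j$.
- Any two distinct nodes of $Z_j$ are given weight $3m/(|Z_j|-1)$.
- Let $A_0$ be the adjacency matrix of $\mathcal G_0$. Distinct nodes $v\in C_{J,i}$ and $w\in C_{J,l}$ are given weight
$$W_{vw}=(1-\varphi_J)(A_0)_{vw}+\frac kn(\varphi_J-\alpha_i-\alpha_l).\tag{2}$$

All other weights are zero.

**Step 5 (Rounding).** Apply Lemma 1 to $W$, with $d_v$ equal to $k$ minus the number of clique neighbors of $v$. Let $\mathcal G$ consist of the resulting edges and those of Step 3.

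### 3.2 Degrees, rewiring cost and algebraic connectivity

**Lemma 2.** *Step 5 can be performed with $\Delta=O(\varphi^2k)$. The resulting graph is $k$-regular and satisfies statements (i) and (ii) of Theorem 1.*

*Proof.* Every set over which weight is spread has at least $k$ nodes. Together with (2), this shows that all weights lie in $[0,1]$.

Every spreading node spreads $k(1-O(\varphi))$. Hence, up to errors $O(\varphi^2k)$, a node of $C_{j,i}$ receives $\varphi_jk$ from $U_{j-1}$ and $h_{j,i}k$ from $B_{j,i}$. If $j<J$, it also receives $\delta k$ from $Y_j\cup Z_j$. For $v\in C_{J,i}$, the weights (2) sum to
$$k\big[(1-\varphi_J)(1-\pi)+\varphi_J-\alpha_i+O(\varphi^2)\big]=k\big[1-\varphi_J-h_{J,i}+O(\varphi^2)\big].$$
Thus every row sum of $W$ is $d_v+O(\varphi^2k)$.

The sum of the $d_v$ is even, because $kn$ is even and the degrees created in Step 3 have even sum. Since $\varphi^2k\ge\sqrt k\ln^2k$, Lemma 1 applies with $\Delta$ equal to a constant times $\varphi^2k$.

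At most $k|\mathcal S|=O(\varphi kn)$ edges meet $\mathcal S$. Inside $U_J$, every pair that is not an edge of $\mathcal G_0$ has weight at most $1/2$. At a node of $U_J$, the pairs of weight at most $1/2$ have total weight $O(\varphi k)$. Lemma 1(iii) now gives statement (i).

For statement (ii), orient each spread weight towards its target set. Orient each edge between a clique and an ordinary node towards the ordinary node. The resulting nonnegative matrix has row sums at most $k$ and column sums $O(\varphi k)$, so its norm is $O(\sqrt\varphi\,k)$.

The edges inside cliques, the weights inside the sets $Z_j$, the second term of (2), and $R'$ all have absolute row sums $O(\varphi k)$. Also, $\|R\|\le32\sqrt k$. The first term of (2) is a positive semidefinite matrix of rank one plus a matrix of norm at most $\varphi^2k$.

Consequently, the adjacency matrix of $\mathcal G$ is within $O(\sqrt\varphi\,k)$ of a positive semidefinite matrix of rank one. Weyl's inequalities give (ii). ∎

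### 3.3 Maximal robustness

Fix a stable state $\sigma$ of $\mathcal G$. Since $-\sigma$ is also stable, every statement below has a *mirror image* with all signs reversed.

**Each clique of Step 3 has a constant state.** Its nodes have the same closed neighborhood. If $T$ is the sum of $\sigma$ over that neighborhood, a node in state $1$ requires $T-1\ge0$, while a node in state $-1$ requires $T+1\le0$. Both cannot hold. Denote the states of the cliques by $\kappa_0$ and $\kappa_{j,\beta}$.

Let $u_j,c_{j,i},b_{j,i},y_j,z_j$ be the means of $\sigma$ on $U_j,C_{j,i},B_{j,i},Y_j,Z_j$, respectively. The *output* of a detector is $g_j=(y_j+z_j)/2$. Define
$$x_1=u_2+\tfrac32\delta\kappa_0,\qquad x_j=u_{j+1}+\delta g_j\quad(1<j<J),\qquad x_J=u_J-\sum_lw_l\alpha_lc_{J,l}.$$
For $j>1$, the quantity $x_j$ is the bias that could cancel the influence of $U_{j-1}$ on $U_j$. Put $\eta=\varphi L^{-3/2}$, so that $\varphi^2=o(\eta)$ and $\eta=o(\varphi/L)$.

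**Lemma 3** (Fields). *There is a set of good nodes, containing all but a fraction $o(\varphi)$ of each $U_j$, $B_{j,i}$, $Y_j$ and $Z_j$, on which the following estimates hold:*
$$F(v)=x_1+O(\eta+\varphi|x_1|),\qquad v\in U_1\text{ adjacent to }K_0,\tag{3}$$
$$F(v)=x_j+\varphi_ju_{j-1}+h_{j,i}b_{j,i}+O(\eta+\varphi|x_j|),\qquad v\in C_{j,i},\tag{4}$$
$$F(v)=c_{j,i}+O(\eta),\qquad v\in B_{j,i},\tag{5}$$
$$F(v)=u_j+\theta\sum_{\gamma\sim\beta}\kappa_{j,\gamma}+O(\eta+\varphi|u_j|),\qquad v\in Y_{j,\beta},\tag{6}$$
$$F(v)=u_j+\theta\kappa_{j,\beta}+3\theta z_j+O(\eta+\varphi|u_j|),\qquad v\in Z_{j,\beta}.\tag{7}$$

*Proof.* Let $T$ be one of the listed sets. Its $W$-neighbors lie in a set of size $O(|T|/\varphi)$. By Lemma 1(i),
$$\sum_{v\in T}(R\sigma)_v^2=O(k|T|/\varphi).$$
Since $\varphi^4k\ge\ln^4k$, the fraction of $T$ on which $|(R\sigma)_v|>\eta k$ is
$$O\Big(\frac1{\varphi\eta^2k}\Big)=O\Big(\frac{\varphi L^3}{\ln^4k}\Big)=o(\varphi).$$

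Let $\sigma'$ equal $\sigma$ on $U_J$ and zero elsewhere. The vector $A_0\sigma'-k(|U_J|/n)u_J\mathbf 1$ has Euclidean norm at most $\varphi^2k\sqrt n$. It therefore exceeds $\eta k$ in modulus on at most $\varphi^2L^3n=o(\varphi)n$ nodes.

Call a node of $U_J$ good if it belongs to neither exceptional set, and any other ordinary node good if it does not belong to the first. At a good node, these two errors and $R'$ contribute $O(\eta)$ to the field.

The main terms come directly from Steps 3 and 4. Their coefficients are accurate up to factors $1+O(\varphi)$. For coefficients of order $\varphi$, this costs $O(\varphi^2)$. For the leading term $u_{j+1}$, or $u_J$ when $j=J$, it costs $O(\varphi|x_j|+\varphi^2)$. For the term $u_j$ in (6) and (7), it costs $O(\varphi|u_j|)$. ∎

**Lemma 4** (Quantization). *Let $1<j\le J$ and $|x_j|\le\varphi_j/8$.*

*(i) If $|u_{j-1}|\le1/20$, then $u_j$ is within $o(\varphi)$ of $\delta\mathbb Z$.*

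*(ii) If $u_{j-1}\le1/20$, then $u_j$ is within $o(\varphi)$ of $\mathbb R\setminus(\delta,2\delta)$.*

*Proof.* Drop the index $j$ from $c_{j,i},b_{j,i},h_{j,i}$. Put $f=x_j+\varphi_ju_{j-1}$ and $\zeta=\varphi_j/(300L)$. Then $h_{i+1}-h_i=3\zeta$ and $\eta=o(\zeta)$.

By (4), the good nodes of class $i$ have field $f+h_ib_i+o(\zeta)$. By (5), there is a constant $C_1$ such that
$$|c_i|>C_1\eta\quad\Longrightarrow\quad b_i=\operatorname{sign}(c_i)+o(\varphi).\tag{8}$$

Let $q_i$ be the fraction of nodes of class $i$ that are not good. Say that the class is *settled at $a$* if $|c_i-a|\le2q_i+C_1\eta$. Since $\sum_iw_iq_i=o(\varphi)$, replacing the means of settled classes by their settled values changes $u_j$ by $o(\varphi)$ in total. There are three cases for each class:

- If $|f|>h_i+\zeta$, all its good nodes follow $f$. The class is settled at $\operatorname{sign}(f)$.
- If $|f|<h_i-\zeta$, then either $|c_i|\le C_1\eta$ or, by (8), all its good nodes follow $c_i$. The class is settled at $-1$, $0$ or $1$.
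- Otherwise, call the class *critical*. At most one class is critical.

If every class is settled at an integer, then $u_j$ is within $o(\varphi)$ of $\delta\mathbb Z$, and both conclusions hold. Under the hypothesis of (i), $|f|\le0.175\varphi_j$, so no class is critical. This proves (i).

Under the hypothesis of (ii), $f\le0.175\varphi_j$. If class $i$ is critical, then $f<0$. The classes $l<i$ are therefore settled at $-1$, and the classes $l>i$ are settled at integers. If $c_i<-C_1\eta$, then (8) shows that class $i$ is also settled at $-1$, and we are done. Otherwise $c_i\in[-C_1\eta,1]$, and for some integer $a$,
$$u_j/\delta=1-2^{i-1}+2^{i-1}c_i+2^ia+o(1).$$
Since $2^{i-1}\eta\le\eta/\delta=o(1)$, this number is within $o(1)$ of
$$1+[-2^{i-1},0]+2^i\mathbb Z.$$
That set does not meet $(1,2)$. ∎

**Lemma 5** (Detector). *Let $1<j<J$.*

*(i) If $u_j\le-1/20$, then $g_j=-1+o(1)$.*

*(ii) If $u_j<\theta/2$, then the fractional part of $g_j$ does not lie in $(\varepsilon,1/20]$.*

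*Proof.* Drop the index $j$ and put $t=u/\theta$. If $t\le-2D$, then (6) and (7) are negative at all good nodes, so $g=-1+o(1)$. This proves (i), and it proves (ii) in this range.

Assume now that $-2D<t<1/2$. At good nodes,
$$F/\theta=t+\sum_{\gamma\sim\beta}\kappa_\gamma+o(1)\ \text{ on }Y_\beta,\qquad F/\theta=t+\kappa_\beta+3z+o(1)\ \text{ on }Z_\beta.\tag{9}$$

Let $a\in[-1,1]^p$ have mean $\bar a$. By (1), Chebyshev's inequality and the choice of $D$,
$$\Big|\sum_{\gamma\sim\beta}a_\gamma-D\bar a\Big|<\varepsilon D/8\tag{10}$$
for all but a fraction $\varepsilon/10$ of the indices $\beta$. Let $\bar\kappa$ be the mean of the $\kappa_\beta$. We use two implications, together with their mirror images.

(a) *If $y\ge\varepsilon/4$, then $\bar\kappa\ge1-\varepsilon/5$.* Let $a_\gamma$ be the mean of $\sigma$ on $Y_\gamma$. Since $m\le s$, stability of a clique with $\kappa_\beta=-1$ requires $\sum_{\gamma\sim\beta}a_\gamma\le2$. Every such index violates (10).

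(b) *If $\bar\kappa\ge\varepsilon$ and $t\ge-5$, then $y\ge1-\varepsilon/4$.* Apply (10) with $a=\kappa$. For every index that satisfies it, $\sum_{\gamma\sim\beta}\kappa_\gamma>6$. By (9), the good nodes of $Y_\beta$ then have state $1$.

Since $g\in[-1,1]$, there are two intervals to exclude.

**Case 1:** $-1+\varepsilon<g\le-0.95$. Then $y,z\le-0.9$. The mirror images of (a) and (b) give $y\le-1+\varepsilon/4$. At the good nodes of $Z$, we have $F/\theta\le0.5+1-2.7+o(1)<0$, so $z=-1+o(1)$. Hence $g\le-1+\varepsilon/8+o(1)$, a contradiction.

**Case 2:** $\varepsilon<g\le0.05$. Then $y,z>-1+2\varepsilon$. Some good node of $Z$ has state $1$, so $t+1+3z\ge-o(1)$. It follows that $t\ge-5$ and $z\ge-0.6$, and hence $y\le0.7$.

Implications (a), (b) and their mirror images now force $|y|<\varepsilon/4$ and $\bar\kappa<\varepsilon$. In particular, $z\le0.11$. If $\kappa_\beta=-1$, the good nodes of $Z_\beta$ have
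$$F/\theta\le0.5-1+0.33+o(1)<0.$$
Therefore $z\le\bar\kappa+o(1)$, and $2g\le5\varepsilon/4+o(1)$. This contradicts $g>\varepsilon$. ∎

The next lemma shows that a bias strong enough to obstruct propagation forces a definite majority of the same sign.

**Lemma 6** (Sign of the bias). *For $1<j\le J$, if $x_j>\varphi_j/8$, then $u_j\ge\theta/2$.*

*Proof.* We use downward induction on $j$, for all stable states at once. For $j=J$,
$$u_J\ge x_J-\varphi_J/100>0.115\,\varphi_J\ge11.5\,\delta>\theta/2.$$

Let $j<J$, and suppose that $x_j>\varphi_j/8$ but $u_j<\theta/2$. If $x_j>2\varphi_j$, then (4) is positive at every good node of $U_j$, because $h_{j,i}\le0.26\varphi_j$. This would give $u_j=1-o(1)$. Hence $x_j\le2\varphi_j$, and
$$1/9600<x_j/\delta\le1/50.\tag{11}$$

It follows that $|u_{j+1}|\le x_j+\delta<\theta/2$. The induction hypothesis and its mirror image give $|x_{j+1}|\le\varphi_{j+1}/8$. Thus Lemma 4 applies to level $j+1$.

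If $u_j\ge-1/20$, Lemma 4(i) shows that $u_{j+1}/\delta$ is within $o(1)$ of an integer. By (11), the fractional part of $g_j=(x_j-u_{j+1})/\delta$ lies in $(\varepsilon,1/20]$. This contradicts Lemma 5(ii).

If $u_j<-1/20$, Lemma 5(i) gives $u_{j+1}/\delta=1+x_j/\delta+o(1)$. By (11), this contradicts Lemma 4(ii). ∎

*Proof of Theorem 1.* Statements (i) and (ii) are contained in Lemma 2. By Proposition 1, it remains to show that $\sigma$ is constant.

**The first level nearly agrees.** We claim that $|x_1|\ge\delta/4$. Suppose otherwise, and assume by symmetry that $\kappa_0=-1$. Then
$$1.25\,\delta<u_2<1.75\,\delta.$$
Lemma 6 and its mirror image give $|x_2|\le\varphi_2/8$. Stability of $K_0$ gives $u_1\le2|K_0|/k\le1/20$. This contradicts Lemma 4(ii) and proves the claim.

By (3), all good nodes of $U_1$ adjacent to $K_0$ follow the sign of $x_1$. After replacing $\sigma$ by $-\sigma$ if necessary, we have $u_1\ge0.9$.

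**Agreement propagates.** Let $1<j\le J$ and suppose that $u_{j-1}\ge0.9$. If $x_j<-\varphi_j/8$, the mirror image of Lemma 6 gives $u_j\le-10\delta$, and so $x_{j-1}\le-8.5\delta$. Then (3) or (4) is negative at all but a fraction $o(1)$ of $U_{j-1}$, which is impossible.

Hence $x_j\ge-\varphi_j/8$. By (4), every good node of $U_j$ has
$$F(v)\ge(0.9-0.125-0.26)\varphi_j-o(\varphi)>0.$$
Thus $u_j=1-o(1)$. By induction, $u_J=1-o(1)$.

**Agreement is exact.** Let $\mathcal M$ be the set of nodes in state $-1$. Since $|U_J|=(1-O(\varphi))n$, we have $|\mathcal M|=o(1)\,n$. Let $A$ be the adjacency matrix of $\mathcal G$. Stability and statement (ii) give
$$\frac k2|\mathcal M|\le\mathbf 1_{\mathcal M}^\top A\mathbf 1_{\mathcal M}\le\Big(\frac{k|\mathcal M|}{n}+\mu(\mathcal G)\Big)|\mathcal M|=o(1)\,k|\mathcal M|.$$
For small $\varphi_0$, this forces $\mathcal M=\emptyset$. ∎

## 4. Consequences for multi-agent networks

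### 4.1 Comparison with random regular graphs

**Corollary 1.** *Fix a sufficiently large $k$, and let $n\to\infty$ with $kn$ even. With probability tending to one, a uniformly random connected $k$-regular graph on $n$ nodes can be made maximally robust by replacing a fraction $O(k^{-1/4}\ln k)$ of its edges. The resulting graph is $k$-regular and satisfies*
$$\lambda_2\ge k-O\big(k^{7/8}\sqrt{\ln k}\big).$$
*In particular, such graphs exist for every sufficiently large $n$ with $kn$ even.*

*Proof.* By Friedman's theorem [2], a uniformly random $k$-regular graph has $\mu\le2\sqrt{k-1}+1$ with probability tending to one. Such a graph is connected. Apply Theorem 1 with $\varphi=k^{-1/4}\ln k$. ∎

The table summarizes the situation for large fixed even $k$ and $n\to\infty$. The first two rows hold with high probability.

| $k$-regular topology | Robustness $r$ | Algebraic connectivity |
|---|---|---|
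| Random [2, 7, 9] | between $k/2-\sqrt{k-1}-o(1)$ and $k/2$ | $k-2\sqrt{k-1}+o(1)$ |
| Rewired (Corollary 1) | $k/2+1$ | at least $k-O(k^{7/8}\sqrt{\ln k})$ |
| Upper bounds [3, 8] | $k/2+1$ | $k-2\sqrt{k-1}+o(1)$ |

**Remark 1.** Both $\mathcal G_0$ and $\mathcal G$ are connected and $k$-regular. By [4], one can be transformed into the other by the connectivity-preserving Swap operation used in [6]. No bound on the number of swaps is claimed.

### 4.2 Resilience against attacks

**Corollary 2.** *Every graph $\mathcal G$ provided by Theorem 1 has the following properties.*

*(i) The W-MSR algorithm of [1], with parameter $\lfloor k/4\rfloor$, achieves resilient asymptotic consensus whenever each normal agent has at most $\lfloor k/4\rfloor$ malicious neighbors.*

*(ii) Suppose that agents hold binary opinions and change them one at a time, each doing so only when a strict majority of its neighbors disagrees with it. From every initial state, every maximal sequence of changes ends in unanimity after at most $kn/2$ changes.*

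*Proof.* By [1], $(2\nu+1)$-robustness suffices for W-MSR with parameter $\nu$ when each normal agent has at most $\nu$ malicious neighbors. Since $2\lfloor k/4\rfloor+1\le\lfloor k/2\rfloor+1$, statement (i) follows.

In (ii), each change reduces the number of disagreeing edges. The sequence therefore ends in a stable state within $kn/2$ changes, and that state is constant. ∎

## 5. Conclusions

For large degrees, every sufficiently good and sufficiently large regular expander can be made maximally robust by changing a small fraction of its links. Its degrees are preserved, and its algebraic connectivity remains optimal to first order.

The result is asymptotic. The degrees required by the proof are far beyond practical values, and the procedure uses global knowledge of the network. It remains open whether a local protocol can form these graphs, and whether the spectral loss $O(k^{7/8}\sqrt{\ln k})$ can be reduced to $O(\sqrt k)$ while maximal robustness is retained.

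## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, 2013.

[2] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the American Mathematical Society*, vol. 195, 2008.

[3] A. Nilli, "On the second eigenvalue of a graph," *Discrete Mathematics*, vol. 91, 1991.

[4] P. Mahlmann and C. Schindelhauer, "Peer-to-peer networks based on random transformations of connected regular undirected graphs," in *Proc. ACM SPAA*, 2005.

[5] A. Y. Yazıcıoğlu, M. Egerstedt, and J. S. Shamma, "Formation of robust multi-agent networks through self-organizing random regular graphs," *IEEE Transactions on Network Science and Engineering*, vol. 2, 2015.

[6] W. Zhao, D. Deplano, Z. Li, A. Giua, and M. Franceschelli, "Algebraic connectivity control and maintenance in multi-agent networks under attack," arXiv:2406.18467, 2024.

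[7] K. Saulnier, D. Saldaña, A. Prorok, G. J. Pappas, and V. Kumar, "Resilient flocking for mobile robot teams," *IEEE Robotics and Automation Letters*, vol. 2, 2017.

[8] M. Stiebitz, "Decomposing graphs under degree constraints," *Journal of Graph Theory*, vol. 23, 1996.

[9] N. Linial and S. Louis, "Asymptotically almost every $2r$-regular graph has an internal partition," *Graphs and Combinatorics*, vol. 36, 2020.

[10] J. Ma and T. Yang, "Decomposing $C_4$-free graphs under degree constraints," *Journal of Graph Theory*, vol. 90, 2019.

[11] M. DeVos, "Friendly partitions," *Open Problem Garden*, 2009.

[12] A. Ban and N. Linial, "Internal partitions of regular graphs," *Journal of Graph Theory*, vol. 83, 2016.

[13] S. Lin and Q. Zeng, "Internal partitions of 5-regular and 8-regular graphs," arXiv:2610.19014, 2026.

[14] "Regular graphs without internal partitions or external bisections," arXiv:2612.27709, 2026.

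[15] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," *Advances in Mathematics*, vol. 375, 2020.

[16] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.
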